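\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\reg}{\mathrm{Reg}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Analysis of Polyak Feasibility Steps\\
for Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online convex optimization under a convex constraint $g(x)\le 0$
that is observed through one value and one subgradient per round. Hutchinson
and Alizadeh (2025) proved that gradient descent with \emph{Polyak feasibility
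steps}, started at a strictly feasible point, has $\Oc(\sqrt T)$ regret and
never violates the constraint. We give a simpler, self-contained proof of their
main theorem, with the same constants and for the same range of parameters. The
algorithm enters through a single quadratic identity with a \emph{free
multiplier}: one value of the multiplier gives the regret bound, and another
gives the feasibility bound. The required error bound on $g$ is read off from
the slopes of a convex function of one variable.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player commits to actions
$x_1,\dots,x_T$ one at a time, and learns the convex cost $f_t$ only after
committing to $x_t$ \citep{zinkevich}. Performance against a feasible set
$\Xc\subseteq\Rb^d$ is measured by
\[
  \reg_T:=\sum_{t=1}^T f_t(x_t)-\min_{x\in\Xc}\sum_{t=1}^T f_t(x).
\]
When $\Xc=\{x:g(x)\le0\}$, a projection onto $\Xc$ can cost far more than an
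evaluation of $g$. \citet{ha} showed that the projection can be replaced by one
subgradient step on $g$, with a Polyak step-size computed from the
linearization of $g$ at $x_t$. Their Theorem~1 bounds both the regret and every
individual constraint value $g(x_t)$.

Their proof overcomes two obstacles. First, the feasibility step is taken from
an intermediate point $y_t$, but the linearization is only known to be exact at
$x_t$. They therefore prove a contraction lemma for the exact Polyak step,
apply it to an auxiliary sequence, and couple that sequence to the actions.
Second, the subgradients of $g$ are assumed large on one level set, but an
error bound is needed at another. They therefore prove a five-part lemma on
projections onto sublevel sets, and use it once to transfer the assumption and
once more to obtain the error bound.

We give a shorter route past each obstacle. For the first, we observe that the
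algorithm's step-size minimizes an explicit upper bound on the distance to a
comparator, so the analysis may replace it by \emph{any} $\lambda\ge0$. Once
$\lambda$ is fixed, passing from $y_t$ to $x_t$ is the triangle inequality. For
the second, we minimize $g$ over a sliding halfspace. This gives a convex
function of one variable, and the change of level is just the fact that its
slopes are nondecreasing. Table~\ref{tbl:comp} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both proofs
end with the same telescoping sum and the same geometric series.}
\label{tbl:comp}
\vspace{0.05in}
\begin{tabular}{p{0.13\textwidth}p{0.46\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Part} & \textbf{\citet{ha}} & \textbf{This paper}\\
\midrule
Regret & Representation of the update as a halfspace projection
       & Lemma~\ref{lem:free} with $\lambda=0$\\[3pt]
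Feasibility & Contraction lemma for the exact Polyak step; auxiliary sequence;
         coupling through two non-expansive maps
       & Lemma~\ref{lem:free} with $\lambda=\sigma\dist(x_t,\Xc_\rho)/G_g^2$\\[3pt]
Error bound & Five-part projection lemma, applied at two levels; normal cone
         theorem for sublevel sets; monotonicity of $\partial g$
       & Slopes of one convex function on $\Rb$ (Lemma~\ref{lem:error})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Three lines of work bear on this paper. We indicate what we take from each.

\subsubsection{Constrained OCO}

With first-order access to $g$, \citet{mahdavi} obtained $\Oc(\sqrt T)$ regret
and $\Oc(T^{3/4})$ cumulative violation, and \citet{yu} reduced the latter to
$\Oc(\sqrt T)$. The closest work is \citet{ha}. The algorithm,
Theorem~\ref{thm:main} and Corollary~\ref{cor:safe} are theirs. So is the plan
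of combining an error bound, the telescoping argument of \citet{zinkevich}, and
a linear recursion for the distance to a tightened feasible set. Our
contribution is the way in which the error bound and the recursion are derived.
More recently, \citet{zhang} sharpened the regret bound by keeping the observed
gradient norms and the slack in the halfspace projection, leaving the
feasibility bound unchanged. That refinement also follows from our identity
(Remark~\ref{rem:zhang}). We know of no earlier simplification of the proof.

\subsubsection{Constrained Optimization}

The step-size of \citet{polyak} is classically derived by minimizing a
quadratic upper bound on the squared distance to a solution.
Lemma~\ref{lem:free} uses this idea but leaves the minimum unevaluated; it can
also be read as Lagrangian duality for the projection onto a halfspace. In
offline problems, Polyak steps on the constraints are analyzed by \citet{nedic}
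and \citet{chakraborty}, and \citet{singh} allow the constraint to be
linearized at the previous iterate. These analyses take an error bound as a
hypothesis.

\subsubsection{Error Bounds}

It is well known that a convex inequality has a global error bound if its
subgradients stay away from zero on the boundary \citep{lewis}, and error
bounds between two levels are studied by \citet{aze}. The form in
Lemma~\ref{lem:error} is that of \citet{ha}. Our proof invokes none of these
results. It borrows the classical device of obtaining a Lagrange multiplier as
a slope of an optimal value function \citep[Section~29]{rockafellar}, which we
carry out in full.

\subsection{Notation}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Bb$ is its closed unit ball,
$[T]=\{1,\dots,T\}$, $[a]_+=\max(a,0)$ and $0^0=1$. For a nonempty closed
convex set $C$, the point of $C$ nearest to $x$ is $\Pi_C(x)$, and
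$\dist(x,C)=\|x-\Pi_C(x)\|$. Recall that every $y\in C$ satisfies
$(x-\Pi_C(x))^\top(y-\Pi_C(x))\le0$, and hence $\|\Pi_C(x)-y\|\le\|x-y\|$. We
also use that finite convex functions are continuous and have a subgradient at
every point.

\subsection{Overview}

Section~\ref{sec:setup} lists the assumptions. Sections~\ref{sec:desc}
and~\ref{sec:guar} recall the algorithm and its guarantees. The whole proof is
in Sections~\ref{sec:reg} and~\ref{sec:feas}.

\section{Problem Setup}
\label{sec:setup}

The setting and the four assumptions are those of \citet{ha}.

\paragraph{Online Convex Optimization}
In round $t\in[T]$ the player selects $x_t$, after which an adversary reveals a
convex cost $f_t:\Rb^d\to\Rb$. Regret is measured against the set $\Xc$.

\begin{assumption}\label{ass:R}
The set $\Xc$ lies in $R\Bb$, where $R>0$.
\end{assumption}

\begin{assumption}\label{ass:f}
Each cost satisfies $\|\nabla f_t\|\le G_f$ on $R\Bb$, where $G_f>0$.
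\end{assumption}

\paragraph{Functional Constraints}
The feasible set is $\Xc=\{x\in\Rb^d:g(x)\le0\}$ for a convex, possibly
non-smooth, function $g:\Rb^d\to\Rb$.

\begin{assumption}\label{ass:g}
Every subgradient of $g$ at a point of $R\Bb$ has norm at most $G_g$.
\end{assumption}

\begin{assumption}\label{ass:sigma}
For some $\epsilon,\sigma>0$, the function $g$ takes the value $-\epsilon$, and
every subgradient of $g$ at a point with this value has norm at least $\sigma$.
\end{assumption}

It follows that $\sigma\le G_g$, and that for $\rho\in[0,\epsilon]$ the
tightened set $\Xc_\rho:=\{x:g(x)\le-\rho\}$ is a nonempty compact convex
subset of $R\Bb$.

\section{Algorithm}

We now recall the method of \citet{ha}, state their theorem, and prove it.

\subsection{Description}
\label{sec:desc}

Algorithm~\ref{alg:pfs} follows each gradient step on $f_t$ with a step along a
subgradient $s_t\in\partial g(x_t)$. The size of the second step is set by the
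affine function
\[
  \ell_t(y):=g(x_t)+\rho+s_t^\top(y-x_t).
\]
Convexity gives $\ell_t\le g+\rho$, so $\ell_t\le0$ on $\Xc_\rho$.

\begin{algorithm}[ht]
\caption{Gradient descent with Polyak feasibility steps \citep{ha}}
\label{alg:pfs}
\begin{algorithmic}[1]
\REQUIRE $x_1\in R\Bb$, $\eta>0$, $\rho\ge0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$; observe $f_t$, $g(x_t)$ and some $s_t\in\partial g(x_t)$.
\STATE $y_t=x_t-\eta\nabla f_t(x_t)$.
\STATE $\lambda_t=[\ell_t(y_t)]_+/\|s_t\|^2$, or $\lambda_t=0$ if $s_t=0$.
\STATE $x_{t+1}=\Pi_{R\Bb}(y_t-\lambda_t s_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}
\label{sec:guar}

\begin{theorem}[\citealp{ha}, Theorem 1]
\label{thm:main}
Under Assumptions \ref{ass:R}--\ref{ass:sigma}, put $\gamma=1-\sigma^2/G_g^2$.
For every $\eta>0$ and $\rho\in[0,\epsilon]$, the actions of
Algorithm~\ref{alg:pfs} satisfy
\begin{align}
\reg_T&\le\frac{2R^2}{\eta}+\frac{\eta}{2}G_f^2T+\frac{G_f\rho}{\sigma}T,
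\label{eq:reg}\\
g(x_t)&\le G_g\gamma^{(t-1)/2}\dist(x_1,\Xc_\rho)
 +\frac{\eta G_gG_f}{1-\sqrt\gamma}-\rho\qquad\text{for all }t.
\label{eq:feas}
\end{align}
\end{theorem}

\begin{remark}\label{rem:init}
The original statement leaves the condition $x_1\in R\Bb$ implicit. It is used
in the original proof and holds in each of the original corollaries. Without it
both bounds are false (Appendix~\ref{apx:init}).
\end{remark}

A strictly feasible start then gives feasibility in every round.

\begin{corollary}[\citealp{ha}, Corollary 1]
\label{cor:safe}
In the setting of Theorem~\ref{thm:main}, suppose $g(x_1)\le-\alpha$ with
$0<\alpha\le\epsilon$. Take $\xi=1-\sqrt\gamma$, $\rho=\alpha/\sqrt T$ and
$\eta=\xi\rho/(G_fG_g)$. Then every action is feasible, and
\[
\reg_T\le\left(\frac{2G_fG_gR^2}{\xi\alpha}+\frac{G_f\xi\alpha}{2G_g}
 +\frac{G_f\alpha}{\sigma}\right)\sqrt T.
\]
\end{corollary}

Indeed, $x_1\in\Xc_\rho$, so the first term of \eqref{eq:feas} vanishes, and
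the other two cancel. The regret bound is \eqref{eq:reg} with these parameters.

\subsection{Regret Analysis}
\label{sec:reg}

We begin with the identity behind both bounds. Fix a round $t$ and a point
$v\in\Xc_\rho$. Since $s_t^\top(y-v)=\ell_t(y)-\ell_t(v)$, expanding a square
gives, for all $y\in\Rb^d$ and $\lambda\ge0$,
\begin{equation}
\label{eq:id}
\boxed{\;\|y-\lambda s_t-v\|^2-2\lambda\ell_t(v)
 \;=\;\|y-v\|^2-2\lambda\ell_t(y)+\lambda^2\|s_t\|^2.\;}
\end{equation}
As $\ell_t(v)\le0$, the common value is the squared norm of the vector
\[
  W(y,\lambda):=\Big(y-\lambda s_t-v,\ \sqrt{-2\lambda\ell_t(v)}\Big)
  \in\Rb^{d+1}.
\]

\begin{lemma}[Free Multiplier]
\label{lem:free}
For every $v\in\Xc_\rho$ and every $\lambda\ge0$, we have
$\|x_{t+1}-v\|\le\|W(y_t,\lambda)\|$.
\end{lemma}

\begin{proof}
At $y=y_t$, the right side of \eqref{eq:id} is minimized over $\lambda\ge0$ by
$\lambda_t$. (If $s_t=0$, this holds because $\ell_t(y_t)=\ell_t(v)\le0$.)
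Since $v\in R\Bb$,
\[
\|x_{t+1}-v\|\le\|y_t-\lambda_ts_t-v\|\le\|W(y_t,\lambda_t)\|
 \le\|W(y_t,\lambda)\|.\qedhere
\]
\end{proof}

The second lemma concerns $g$ alone.

\begin{lemma}[Error Bound]
\label{lem:error}
Under Assumptions \ref{ass:R} and \ref{ass:sigma}, every $\rho\in[0,\epsilon]$
and $x\in\Rb^d$ satisfy $\sigma\dist(x,\Xc_\rho)\le[g(x)+\rho]_+$.
\end{lemma}

\begin{proof}
We may assume $D:=\dist(x,\Xc_\rho)>0$. Translate so that
$\Pi_{\Xc_\rho}(x)=0$. Then $x=Du$ for a unit vector $u$, and $u^\top y\le0$
for all $y\in\Xc_\rho$. Define
\[
  \varphi(\tau):=\inf\{g(y):u^\top y\ge\tau\},\qquad\tau\in\Rb.
\]
This is finite because $\Xc$ is compact and $g>0$ outside $\Xc$. It is
nondecreasing, and it is convex because $g$ and the set
$\{(y,\tau):u^\top y\ge\tau\}$ are convex. In particular it is continuous.

For $\tau>0$ the halfspace misses $\Xc_\rho$, so by continuity
$\varphi(0)\ge-\rho\ge-\epsilon$. For very negative $\tau$ it contains a point
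where $g=-\epsilon$. Hence $\varphi(\tau_0)=-\epsilon$ for some $\tau_0\le0$.
This infimum is negative, so it is attained at a point $p$ of the compact set
$\Xc$. Let $a\ge0$ be the right derivative of $\varphi$ at $\tau_0$. As
$\tau_0\le u^\top p$, every $y$ satisfies
\[
 g(y)\ge\varphi(u^\top y)\ge\varphi(\tau_0)+a(u^\top y-\tau_0)
 \ge g(p)+au^\top(y-p).
\]
Thus $au\in\partial g(p)$, and Assumption~\ref{ass:sigma} gives $a\ge\sigma$.
All slopes of $\varphi$ to the right of $\tau_0$ are at least $a$, so
$g(x)\ge\varphi(D)\ge\varphi(0)+\sigma D\ge-\rho+\sigma D$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:reg}]
Let $x^\star$ minimize $\sum_tf_t$ over $\Xc$, and let
$v=\Pi_{\Xc_\rho}(x^\star)$. Lemma~\ref{lem:free} with $\lambda=0$ and the
convexity of $f_t$ give
\[
\|x_{t+1}-v\|^2\le\|y_t-v\|^2
 \le\|x_t-v\|^2-2\eta\big(f_t(x_t)-f_t(v)\big)+\eta^2G_f^2.
\]
Summing over $t$ and using $\|x_1-v\|\le2R$, we get
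$\sum_t(f_t(x_t)-f_t(v))\le2R^2/\eta+\eta G_f^2T/2$. Finally,
$f_t(v)-f_t(x^\star)\le G_f\|v-x^\star\|\le G_f\rho/\sigma$ for each $t$, by
Lemma~\ref{lem:error} and $g(x^\star)\le0$.
\end{proof}

\begin{remark}\label{rem:zhang}
By \eqref{eq:id}, $\|W(y_t,\lambda_t)\|^2=\|y_t-v\|^2-\lambda_t^2\|s_t\|^2$.
Taking $\lambda=\lambda_t$ above therefore subtracts
$\frac1{2\eta}\sum_t\lambda_t^2\|s_t\|^2$ from the bound. If we also keep
$\sum_t\|\nabla f_t(x_t)\|^2$ in place of $G_f^2T$, we obtain the regret bound
in Theorem~1 of \citet{zhang}.
\end{remark}

\subsection{Feasibility Analysis}
\label{sec:feas}

Feasibility needs only a different comparator and a different multiplier.

\begin{proof}[Proof of \eqref{eq:feas}]
Write $D_t=\dist(x_t,\Xc_\rho)$, and take $v=\Pi_{\Xc_\rho}(x_t)$ and
$\lambda=\sigma D_t/G_g^2$. Either $\lambda=0$, or
$\ell_t(x_t)=g(x_t)+\rho\ge\sigma D_t$ by Lemma~\ref{lem:error}. So
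\eqref{eq:id} at $y=x_t$ gives
\[
 \|W(x_t,\lambda)\|^2\le D_t^2-2\lambda\sigma D_t+\lambda^2G_g^2=\gamma D_t^2.
\]
Since $W(y_t,\lambda)-W(x_t,\lambda)=(-\eta\nabla f_t(x_t),0)$,
Lemma~\ref{lem:free} and the triangle inequality give
\[
 D_{t+1}\le\|x_{t+1}-v\|\le\|W(y_t,\lambda)\|\le\sqrt\gamma\,D_t+\eta G_f.
\]
As $0\le\gamma<1$, iterating yields
$D_t\le\gamma^{(t-1)/2}D_1+\eta G_f/(1-\sqrt\gamma)$. The claim follows because
$g(x_t)+\rho=\ell_t(v)+s_t^\top(x_t-v)\le G_gD_t$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The regret and feasibility guarantees of \citet{ha} follow from the single
identity \eqref{eq:id}, used with two values of its multiplier, together with a
one-dimensional convexity argument. The proof keeps every constant, and it
needs no auxiliary sequence, no separate analysis of the exact Polyak step, and
no normal cone calculus.

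\appendix

\section{Proof of Remark \ref{rem:init}}
\label{apx:init}

Take $d=T=1$, $g(x)=x^2-1$ and $f_1(x)=x$. The four assumptions hold with
$R=G_f=\sigma=1$, $G_g=2$ and $\epsilon=3/4$. Let $\eta=1$, $\rho=0$ and
$x_1=10\notin R\Bb$. The regret is $11$, while the right side of \eqref{eq:reg}
is $5/2$. Also $g(x_1)=99$, while the right side of \eqref{eq:feas} is
$18+2/(1-\sqrt3/2)<33$. So neither bound holds for arbitrary $x_1\in\Rb^d$.

\end{document}
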